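# A short proof of the residual bound for personalized incentives in nonmonotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani, Simonetto and Goulart bounded the average fixed point residual of a two-layer scheme that steers the agents of a quadratic, nonmonotone game through incentives built from learned gradients. We prove their bound, with the same constants and parameter range, by applying one tangent inequality at both ends of a step and then the Cauchy–Schwarz inequality. The argument needs no descent-direction estimate and no descent lemma, and it holds unchanged for differentiable weakly convex potentials. It also closes a gap in the original proof and corrects a time index on the reconstruction error.

## I. Introduction

In electricity markets and congested networks, two users often affect each other's costs in the same way. The resulting generalized Nash equilibrium problem (GNEP) has a potential function, which may however be nonconvex and unknown to whoever coordinates the system.

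For quadratic games of this kind, Fabiani, Simonetto and Goulart [1] proposed a scheme in which a coordinator learns the agents' gradients and turns them into personalized incentives. Their main result [1, Th. 1] bounds the average distance between consecutive equilibria. The proof introduces a strongly convex auxiliary function, shows that an exact step is a descent direction, and perturbs that estimate to allow for learning errors. It then passes to function values through the descent lemma, and ends with a weighted Jensen inequality. The descent lemma is invoked with the constant of weak convexity, which does not bound the curvature from above, so that step can fail. The journal extension [2] states the same intermediate estimates, but takes the constant to be a Lipschitz constant of the gradient, and hence asks in general for a larger gain. We know of no other proof.

In this note we show that the passage through descent directions can be removed. Our only tool is a tangent inequality for the potential (§II). The incentivized game involves the gradient at both the new and the old iterate (§III), and bounding each by its own tangent yields the decrease of the potential at once (§IV). Two examples locate the defects in the original argument (§V).

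The use of two tangents is borrowed from the analysis of proximal methods for differences of convex functions; see Sun, Sampaio and Candido [3], as well as [4], [5], and [6] for weakly convex components. Our contribution is to recognize that the scheme of [1] has this structure, and that it delivers the constants of [1] directly. Our final summation is the Jensen step of [1], written as a single Cauchy–Schwarz inequality. No result from these papers is assumed.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathrm{col}(\cdot)$ stacks vectors, and $\boldsymbol x=(x_i,\boldsymbol x_{-i})$ separates the decision of agent $i$ from the others. Statements and equations of [1], [2] are numbered as in the arXiv versions.

## II. Problem setup

Each agent $i\in\mathcal I:=\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $\mathcal X_i\subseteq\mathbb R^{n_i}$, subject to a shared constraint $A\boldsymbol x\le b$, so as to minimize

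$$
J_i(\boldsymbol x):=\tfrac12x_i^\top Q_ix_i+\Big(\sum_{j\ne i}C_{i,j}x_j+q_i\Big)^{\!\top}x_i, \tag{1}
$$

with $Q_i$ symmetric. The feasible set $\Omega:=\{\boldsymbol x\in\prod_i\mathcal X_i\mid A\boldsymbol x\le b\}$ is assumed nonempty. A point of $\Omega$ is a generalized Nash equilibrium (GNE) if no feasible unilateral deviation lowers the cost of the deviating agent.

The pseudo-gradient is $G(\boldsymbol x):=\mathrm{col}((\nabla_{x_i}J_i(\boldsymbol x))_{i\in\mathcal I})=Q\boldsymbol x+q$, where $Q$ has diagonal blocks $Q_i$ and off-diagonal blocks $C_{i,j}$.

**Standing Assumption 1.** The interactions are symmetric, i.e., $Q=Q^\top$, and $\ell:=|\lambda_{\min}(Q)|>0$. □

This is the setting of [1], where $\ell>0$ is implicit because the bound divides by a multiple of $\ell$. We have $G=\nabla\theta$ for the potential $\theta(\boldsymbol x):=\frac12\boldsymbol x^\top Q\boldsymbol x+q^\top\boldsymbol x$. Expanding $\theta$ around $\boldsymbol y$ gives, for all $\boldsymbol x,\boldsymbol y$, the *tangent inequality*

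$$
\begin{aligned}
(\boldsymbol y-\boldsymbol x)^\top G(\boldsymbol y)
&=\theta(\boldsymbol y)-\theta(\boldsymbol x)+\tfrac12(\boldsymbol y-\boldsymbol x)^\top Q(\boldsymbol y-\boldsymbol x)\\
&\ge\theta(\boldsymbol y)-\theta(\boldsymbol x)-\tfrac\ell2\|\boldsymbol y-\boldsymbol x\|^2 .
\end{aligned}\tag{2}
$$

## III. The two-layer procedure

### A. The algorithm

The scheme of [1] uses gains $c_t\ge2\ell$ and step-sizes $\xi_t\in[0,1/c_t)$.

> **Algorithm 1** ([1]). Choose $\boldsymbol x_0^\star\in\Omega$. For $t=1,2,\dots$:
>
> 1. From the feedback received so far, the coordinator forms an estimate $\hat G_{t-1}=G+\epsilon_{t-1}$.
> 2. It sets $\boldsymbol x_t^+:=\boldsymbol x_{t-1}^\star+\xi_t\hat G_{t-1}(\boldsymbol x_{t-1}^\star)$ and adds the incentive $\frac{c_t}{2}\|x_i-x_{i,t}^+\|^2$ to each cost $J_i$.
> 3. The agents compute a variational equilibrium $\boldsymbol x_t^\star$ of the modified game and report noisy values of their costs.

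Writing $\bar G_t$ for the pseudo-gradient of the modified game, step 3 means that $\boldsymbol x_t^\star\in\Omega$ and

$$
(\boldsymbol y-\boldsymbol x_t^\star)^\top\bar G_t(\boldsymbol x_t^\star)\ge0\quad\text{for all }\boldsymbol y\in\Omega. \tag{3}
$$

### B. Structure of the personalized incentives

With $\alpha_t:=1-c_t\xi_t\in(0,1]$, differentiating the modified costs gives

$$
\bar G_t(\boldsymbol x)=G(\boldsymbol x)-(1-\alpha_t)\big(G(\boldsymbol x_{t-1}^\star)+\epsilon_{t-1}\big)+c_t(\boldsymbol x-\boldsymbol x_{t-1}^\star). \tag{4}
$$

This is the gradient of a quadratic with Hessian $Q+c_tI\succ0$, so (3) has exactly one solution.

Formula (4) also suggests the proof. It describes a proximal step on the difference $\alpha_t\theta=\theta-(1-\alpha_t)\theta$, with the subtracted term linearized at the old iterate. As in [3], the two terms should therefore be estimated separately.

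## IV. Main results

### A. The residual bound

Let $\Delta_t^\star:=\boldsymbol x_t^\star-\boldsymbol x_{t-1}^\star$ be the fixed point residual. We denote by $e_t$ a bound on the error of the estimate *used at iteration $t$*. Perfect reconstruction is the case $e_t=0$ and needs no separate treatment.

**Assumption 1.** For a given $\delta\in(0,1]$, there are $\bar t\in\mathbb N$ and numbers $e_t\ge0$ such that the event $\mathcal E:=\{\|\epsilon_{t-1}\|\le e_t\text{ for all }t>\bar t\}$ has probability at least $1-\delta$. □

This is implied by [1, Ass. 1], as Remark 1 explains. For $T\ge1$ and $\mathcal T:=\{\bar t+1,\dots,\bar t+T\}$, the constants of [1] are

$$
\kappa_t:=\frac{1-\alpha_t}{2\alpha_t},\qquad
\beta_t:=\frac{\ell(2-\alpha_t)}{2\alpha_t},\qquad
\bar\beta:=\sum_{t\in\mathcal T}\beta_t,\qquad
\underline\beta:=\min_{t\in\mathcal T}\beta_t,
$$

together with $\Delta_{\bar t}:=\theta(\boldsymbol x_{\bar t}^\star)-\min_\Omega\theta$.

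**Theorem 1** (cf. [1, Th. 1]). Suppose that Assumption 1 holds, and that $c_t\ge2\ell$ and $\xi_t\in[0,1/c_t)$ for all $t$. On $\mathcal E$, and hence with probability at least $1-\delta$, Algorithm 1 satisfies, for every $T\ge1$,

$$
\frac1T\sum_{t\in\mathcal T}\|\Delta_t^\star\|
\le\frac1{T\underline\beta}\sqrt{\sum_{t\in\mathcal T}\Big(\beta_t\Delta_{\bar t}+\frac{\bar\beta\kappa_t^2}{\beta_t}e_t^2\Big)}
+\frac1{T\underline\beta}\sum_{t\in\mathcal T}\kappa_te_t . \tag{5}
$$

□

*Proof.* For $t\in\mathcal T$, put $r_t:=\|\Delta_t^\star\|$ and $D_t:=\theta(\boldsymbol x_{t-1}^\star)-\theta(\boldsymbol x_t^\star)$. Take $\boldsymbol y=\boldsymbol x_{t-1}^\star$ in (3), and bound the two gradient terms of (4) by applying (2) to $\boldsymbol x_{t-1}^\star,\boldsymbol x_t^\star$ in both orders:

$$
\begin{aligned}
0\ge(\Delta_t^\star)^\top\bar G_t(\boldsymbol x_t^\star)
&\ge\big(-D_t-\tfrac\ell2r_t^2\big)+(1-\alpha_t)\big(D_t-\tfrac\ell2r_t^2-e_tr_t\big)+c_tr_t^2\\
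&=\alpha_t\big[(c_t/\alpha_t-\beta_t)\,r_t^2-2\kappa_te_tr_t-D_t\big].
\end{aligned}\tag{6}
$$

Since $c_t\ge2\ell\ge2\alpha_t\beta_t$, this gives $\beta_tr_t^2-2\kappa_te_tr_t\le D_t$. The sum of the $D_t$ telescopes and is at most $\Delta_{\bar t}$. By Cauchy–Schwarz, therefore,

$$
\Big(\sum_{t\in\mathcal T}(\beta_tr_t-\kappa_te_t)\Big)^2
\le\bar\beta\sum_{t\in\mathcal T}\frac{(\beta_tr_t-\kappa_te_t)^2}{\beta_t}
\le\bar\beta\Big(\Delta_{\bar t}+\sum_{t\in\mathcal T}\frac{\kappa_t^2e_t^2}{\beta_t}\Big). \tag{7}
$$

The right-hand side is the radicand in (5). Take square roots, use $\underline\beta\sum_tr_t\le\sum_t\beta_tr_t$, and divide by $T\underline\beta$. ∎

### B. Discussion and consequences

**Remark 1** (The error index). Assumption 1 of [1] asks for some nonincreasing function $\mathrm e$ such that, with probability at least $1-\delta$, $\|\epsilon_t\|\le\mathrm e(\bar t)$ for all $t\ge\bar t$. The proofs in [1] use it in the form $\|\epsilon_t\|\le\mathrm e(t)$. Theorem 1 covers the first form with $e_t:=\mathrm e(\bar t)$, and the second with $e_t:=\mathrm e(\max\{t-1,0\})$. In each case $t\mapsto e_t$ is itself a nonincreasing function satisfying the same assumption, and for this function (5) is exactly [1, Eq. (8)].

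The derivation in [1] also produces $\mathrm e(t-1)$, up to its Eq. (9), and then writes $\mathrm e(t)$ when summing. For an arbitrary admissible $\mathrm e$, that replacement makes the inequality false (Example 2).

The replacement is valid whenever $\mathrm e(t-1)\le\rho_t\,\mathrm e(t)$ on $\mathcal T$, where $\rho_t:=\sqrt{(2+\alpha_t)/(2-\alpha_t)}>1$. Indeed, $c_t/\alpha_t-\beta_t\ge\rho_t^2\beta_t$, so (6) with $e_t=\mathrm e(t-1)$ gives
$$\beta_t(\rho_tr_t)^2-2\kappa_t\mathrm e(t)\,\rho_tr_t\le D_t,$$
and (7) applies with $\rho_tr_t\ge r_t$ and $\mathrm e(t)$ in place of $r_t$ and $e_t$. With constant parameters, this covers every rate $\mathrm e(t)\propto t^{-p}$ once $\bar t$ is large enough. □

**Remark 2** (Beyond quadratic costs). The proof uses only the inequality in (2), which holds for any differentiable $\theta$ such that $\theta+\frac\ell2\|\cdot\|^2$ is convex. Hence (5) also holds for the stationary nonquadratic games of [2, Th. 1], and there $\ell$ need not be a Lipschitz constant of $G$. Moreover, the proof of Theorem 1 requires of the gain only that $c_t\ge(2-\alpha_t)\ell$. □

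For a consistent learning procedure, the bound has the following consequence.

**Corollary 1.** In Theorem 1, let $c_t$ and $\xi_t$ be constant and let $e_t\to0$. On $\mathcal E$, the average residual tends to zero, and $(\boldsymbol x_t^\star)$ has a limit point that is stationary for $\theta$ on $\Omega$. If every $Q_i$ is positive semidefinite, this point is a GNE. □

*Proof.* With constant $\alpha,\beta,\kappa$, the right-hand side of (5) equals

$$
\sqrt{\frac{\Delta_{\bar t}}{\beta T}+\frac{\kappa^2}{\beta^2T}\sum_{t\in\mathcal T}e_t^2}+\frac{\kappa}{\beta T}\sum_{t\in\mathcal T}e_t,
$$

which tends to zero. Since $\Omega$ is compact, along some subsequence $\Delta_t^\star\to0$ and $\boldsymbol x_t^\star\to\bar{\boldsymbol x}\in\Omega$. Passing to the limit in (3) and (4) gives $\alpha(\boldsymbol y-\bar{\boldsymbol x})^\top G(\bar{\boldsymbol x})\ge0$ for all $\boldsymbol y\in\Omega$, which is stationarity. Taking $\boldsymbol y=(y_i,\bar{\boldsymbol x}_{-i})$ yields the first-order condition of agent $i$, which is sufficient for optimality when $Q_i\succeq0$. ∎

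## V. Illustrative examples

The following examples support our comments on [1] and play no role in the proof of Theorem 1.

Take two scalar agents with $\Omega=[-1,1]^2$, $q=0$ and $Q=\mathrm{diag}(a,-1)$, $a\ge0$, so that $\ell=1$. Let $c_t=2$ and $\xi_t=1/4$, whence $\alpha_t=\kappa_t=1/2$ and $\beta_t=3/2$. For $\boldsymbol x_0^\star=(z_0,1)$ and $\epsilon_t=(\eta_t,0)$, the iterates are $\boldsymbol x_t^\star=(z_t,1)$ with

$$
z_t=\frac{(a+4)z_{t-1}+\eta_{t-1}}{2a+4},
$$

as long as $|z_t|\le1$. Indeed, (4) gives $\bar G_t(z_t,1)=(0,-1/2)$, so (3) holds.

**Example 1** (The descent lemma). Let $a=4$, $z_0=1$ and $\eta_t=0$. Then $z_t=(2/3)^t$, and at every step

$$
\theta(\boldsymbol x_t^\star)-\theta(\boldsymbol x_{t-1}^\star)-(\Delta_t^\star)^\top G(\boldsymbol x_{t-1}^\star)=2\|\Delta_t^\star\|^2>\tfrac\ell2\|\Delta_t^\star\|^2 .
$$

Thus the first inequality of [1, Eq. (5)], which is used again in the proof of [1, Th. 1], fails along the iterates. Our estimate (6) is unaffected, as it bounds the curvature only from below. □

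**Example 2** (The error index). Let $a=0$, $z_0=0$ and $\eta_t=\mathrm e(t)=4^{-t}$, so that both forms of the assumption in Remark 1 hold for every $\bar t$. Then $z_t=(1-4^{-t})/3$ and $\|\Delta_t^\star\|=4^{-t}$. Every iterate minimizes $\theta$, so $\Delta_{\bar t}=0$. For $T=1$ and $t=\bar t+1$, (5) reads $4^{-t}\le\frac23e_t$. This is true for $e_t=\mathrm e(t-1)$ and false for $e_t=\mathrm e(t)$, however large $\bar t$ is. □

## VI. Conclusion

The residual bound of [1] follows from weak convexity, used at both ends of each step, and one application of Cauchy–Schwarz. Since no upper bound on the curvature enters, the gain condition $c_t\ge2|\lambda_{\min}(Q)|$ proposed in [1] is sufficient, and the same proof serves for nonquadratic potentials. A natural next question is whether the time-varying analysis of [2] can be shortened in the same way.
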